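# The Price of Zero Error: PAC Learning Halfspaces with Improvements on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

When the agents being classified can improve, a learner may reach zero error without identifying the target. Attias et al. showed that polynomially many examples suffice for this when the target is a halfspace on the sphere. We determine how much of this gain survives when the $n$ features are binary and each agent can change $r$ of them.

Consider homogeneous halfspaces with no dominant weight, under the uniform distribution. For every fixed odd $r$, we show that the sample complexity of zero error is
$$2^{\left(1-H_2\left(\frac12-\frac1{2r}\right)+o(1)\right)n},$$
where $H_2$ is the binary entropy. Thus one flip leaves the trivial exponent unchanged, while three flips reduce the sample size to about $2^{0.082n}$. A polynomial sample suffices exactly when $r=\Omega(\sqrt{n/\log n})$. For error $\epsilon\ge 2^{-n}$, the usual dependence $1/\epsilon$ becomes $\epsilon^{-\Theta(1/r^2)}$. The lower bounds hold for arbitrary hypotheses, with membership queries, and however agents break ties. We also show that a learner with no false positives needs exponentially many examples even for error $1/10$, although a shifted halfspace reaches that error with polynomially many.

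## 1 Introduction

Suppose that an employer hires on the basis of $n$ yes-or-no qualifications, and that success in the job is determined by an unknown weighted vote among them. Once the hiring rule is published, a rejected applicant can change up to $r$ of their qualifications. These changes are real, so the applicant's true label may change with them. The rule makes no error if everyone it accepts is qualified and everyone qualified can reach acceptance. How much data does the employer need?

This is an instance of *PAC learning with improvements*, introduced by Attias, Blum, Naggita, Saless, Sharma and Walter [ABN+25]. Two of their zero-error theorems suggest very different answers.

Their Theorem 4.9 learns homogeneous halfspaces on the sphere from $\tilde O(n/\vartheta)$ examples when agents can move through an angle $\vartheta$. Flipping $r$ bits moves a point through an angle of about $2\sqrt{r/n}$, so one might hope for a polynomial bound even at $r=1$. Their Theorem 5.1 handles arbitrary labelings of a graph by memorizing the positive examples. It applies directly to the hypercube, but gives about $2^n/\binom nr$ examples.

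We show that the answer lies between these two, and we locate it. Call a halfspace *regular* if each weight is small compared with the Euclidean norm of the weight vector. Let $\bar r$ be the least odd integer that is at least $r$. Our contributions are the following.

- In Section 3, we prove lower bounds for every learner, including learners that choose their own queries. For regular halfspaces, zero error requires about $2^{(1-H_2(1/2-1/(2\bar r)))n}$ labels, and error $\epsilon=e^{-o(n)}$ requires about $\epsilon^{-1/\bar r^2}$. Without regularity, memorization is optimal for zero error up to a factor $O(n^3)$.

- In Section 4, we prove upper bounds for regular halfspaces from random examples. The zero-error exponent matches the lower bound for every odd $r$. It is attained by the positive agreement region, the classifier that [ABN+25] use on the sphere. For error $\epsilon$, shifting any consistent halfspace needs about $\epsilon^{-4/r^2}$ examples, up to a polynomial in $n$. Both results come from a rigidity lemma, which says that two halfspaces that rarely disagree have close weight vectors.

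- In Section 5, we study conservative learners, meaning those with no false positives. For them, error $1/10$ can already cost $2^{\Omega(n/r^2)}$ labels. A teacher who knows the target also needs $2^{\Omega(n/r^2)}$ examples to bring a risk-averse student to zero error.

**Related Work.** Strategic classification [HMPW16] studies agents who manipulate their features, and Kleinberg and Raghavan [KR20] study how to encourage real effort. In the model of [ABN+25], Sharma and Sun [SS25] characterize proper learnability for arbitrary improvement sets. They also analyze memorization under a covering assumption and learn noisy linear separators under log-concave distributions. Ashkezari and Ben-David [AB26] characterize online mistake bounds. Naggita [Nag26] includes the bound for the sphere in a broader study of improvement pathways, and Shrivastava et al. [SAR+26] study linear classifiers in a model with probabilistic improvement. To our knowledge, memorization gives the best previous zero-error bound for halfspaces on the hypercube, and the rate $\epsilon^{-\Theta(1/r^2)}$ is new.

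Without improvements, specifying a Boolean threshold function exactly can take exponentially many examples [ABS95]. Our results measure how this cost falls as agents become more mobile. Learning without false positives is a form of reliable learning [RS88, EW10], which is known to be much harder than PAC learning for some classes [Kiv95].

Our rigidity lemma is related in spirit to robust versions of Chow's theorem [Gol06, DDFS14]. Those results pass from close Fourier coefficients to close functions, whereas we pass from close functions to close weights. The norm we use is an entropy version of Montgomery-Smith's norm for tails of Rademacher sums [MS90], and the change of measure is Cramér's exponential tilting. The idea of shifting a consistent halfspace appears for the sphere in [ABN+25, Remark 4.10].

## 2 Formal Setting: Improvements on the Hypercube

The instance space is $\mathcal X=\{-1,1\}^n$, with $n\ge2$, and $\mu$ is the uniform distribution on it. For an integer $r\ge1$, the improvement set $\Delta(x)$ is the Hamming ball of radius $r$ around $x$. A hypothesis is any function $h:\mathcal X\to\{0,1\}$, and it *accepts* $x$ if $h(x)=1$.

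Agents react as in [ABN+25]. An agent $x$ stays in place if it is accepted, or if $\Delta(x)$ contains no accepted point. Otherwise it moves to an accepted point of $\Delta(x)$, chosen adversarially. The agent is misclassified if $h$ and the target $f^*$ disagree at its final position. We write $\mathrm{Loss}(h,f^*)$ for the $\mu$-measure of the misclassified agents. Every misclassified agent $x$ is of one of two kinds:

1. $\Delta(x)$ contains a false positive of $h$; or
2. $f^*(x)=1$ and $\Delta(x)$ contains no accepted point.

**Definition 2.1 (Regular halfspaces).** A vector $w\in\mathbb R^n$ is *tie-free* if $w\cdot x\ne0$ for all $x\in\mathcal X$. It is *$\tau$-regular* if $\|w\|_\infty\le\tau\|w\|_2$. Let $f_w(x)=\mathbb I[w\cdot x>0]$. For $\tau\in(0,1]$, the class $\mathcal H_\tau$ consists of all $f_w$ with $w$ tie-free and $\tau$-regular. The class $\mathcal H=\mathcal H_1$ has no regularity restriction.

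**Definition 2.2 (Sample complexity).** Given $n,r,\tau$ and $\epsilon\ge0$, let $m^*(\epsilon)$ be the least $m$ for which some learner has the following guarantee. For every $f^*\in\mathcal H_\tau$, given $m$ independent uniform examples labeled by $f^*$, it outputs $h$ with $\mathrm{Loss}(h,f^*)\le\epsilon$ with probability at least $3/4$.

Our lower bounds apply more generally to *learners with $m$ labels*. These are randomized algorithms that adaptively choose $m$ points and see their labels. Such a learner can simulate random examples.

The bounds are expressed through the function
$$\phi(y)=\frac{1+y}{2}\ln(1+y)+\frac{1-y}{2}\ln(1-y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)},\qquad |y|\le1 .$$
Equivalently, $\phi(y)=\big(1-H_2(\frac{1-y}2)\big)\ln2$. The series shows that $\phi$ is even, convex and increasing on $[0,1]$. It also gives
$$\frac{y^2}2\le\phi(y)\le y^2\ln2,\qquad \phi(\rho y)\le\rho^2\phi(y)\quad(0\le\rho\le1).\tag{1}$$

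We write $\Sigma(z)$ for the sum of the coordinates of $z$. For uniform $z\in\{-1,1\}^N$ and $0\le b\le N$, we use the standard estimates [CT06, Chapter 11]
$$\mathbb P[\Sigma(z)\ge b]\le e^{-N\phi(b/N)},\qquad \mathbb P[\Sigma(z)=b]\ge\frac{e^{-N\phi(b/N)}}{N+1}.\tag{2}$$
The second requires $b$ to be an integer with the same parity as $N$.

## 3 Lower Bounds for Every Learner

### 3.1 Warm-up: Hiding Small Weights behind a Majority

Let $K$ be the least odd integer that is at least $\tau^{-2}$, and assume $N=n-K\ge1$. Write $x=(u,z)$ with $u\in\{-1,1\}^K$ and $z\in\{-1,1\}^N$. For an irrational $\beta\in(1/N,1)$ and a sign vector $\sigma\in\{-1,1\}^N$, define
$$g_0(x)=\mathbb I[\Sigma(u)>0],\qquad g_\sigma(x)=\mathbb I[\Sigma(u)+\beta\,\sigma\cdot z>0].$$
These weight vectors are tie-free because $\Sigma(u)$ is odd and $\beta$ is irrational. Each has largest weight $1$ and Euclidean norm at least $\sqrt K$. Hence all of these functions lie in $\mathcal H_\tau$.

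Since $|\Sigma(u)|\ge1$, the small weights affect a label only when $|\sigma\cdot z|>1/\beta$. This makes them hard to detect.

**Lemma 3.1.** *Run a learner with $m$ labels on $g_0$ and on $g_\sigma$, using the same internal randomness, where $\sigma$ is uniform and independent of that randomness. The two outputs differ with probability at most*
$$q=2m\exp\big(-N\phi(1/(\beta N))\big).$$

*Proof.* Fix the internal randomness. The run on $g_0$ determines $m$ points that do not depend on $\sigma$. By (2), $g_\sigma$ differs from $g_0$ at any one of them with probability at most $2e^{-N\phi(1/(\beta N))}$. If the two functions agree at all $m$ points, the runs coincide. ∎

### 3.2 The Main Lower Bound

We now find agents whom no hypothesis can treat correctly under both $g_\sigma$ and $g_{-\sigma}$.

**Theorem 3.2.** *Let $s=\min\{\bar r,K\}$. Let $b$ be an integer with the same parity as $N$ and $2r+s<b\le N$. Suppose that*
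$$0\le\epsilon<\frac{2^{-s}}{2(n+1)^2}\,e^{-N\phi(b/N)} .$$
*If a learner with $m$ labels achieves loss at most $\epsilon$ with probability at least $3/4$ for every target in $\mathcal H_\tau$, then*
$$m\ge\frac18\exp\left(N\phi\Big(\frac{b-2r}{sN}\Big)\right).$$
*This holds however agents choose among the accepted points available to them.*

*Proof.* Take an irrational $\beta$ with $s/(b-2r)<\beta<1$, and let
$$E_\sigma=\{(u,z):\ \Sigma(u)=-s,\ \ \sigma\cdot z\ge b\}.$$
Both $s$ and $K$ are odd, and $K\phi(s/K)\le s\ln2$ by (1). So (2) gives
$$\mu(E_\sigma)\ge\frac{2^{-s}}{(n+1)^2}e^{-N\phi(b/N)}>2\epsilon .$$

Let $x\in E_\sigma$. Then $g_\sigma(x)=1$, because $\beta b>s$. On the other hand, every $(u',z')\in\Delta(x)$ satisfies
$$\Sigma(u')\le\min\{2r-s,K\}\le s<\beta(b-2r)\le\beta\,\sigma\cdot z' .$$
Thus $g_{-\sigma}$ is zero on all of $\Delta(x)$.

Consider any hypothesis $h$. If it accepts some point of $\Delta(x)$, the agent ends at an accepted point and is misclassified under $g_{-\sigma}$. Otherwise the agent stays rejected and is misclassified under $g_\sigma$. Therefore
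$$\mathrm{Loss}(h,g_\sigma)+\mathrm{Loss}(h,g_{-\sigma})>2\epsilon ,$$
and $\mathrm{Loss}(h,g_\sigma)>\epsilon$ for at least half of all $\sigma$.

Apply this to the learner's output on $g_0$. By Lemma 3.1, the learner fails on a random target $g_\sigma$ with probability at least $1/2-q$. Hence $q\ge1/4$, that is, $m\ge\frac18e^{N\phi(1/(\beta N))}$. Letting $\beta$ decrease to $s/(b-2r)$ finishes the proof. ∎

### 3.3 Halfspaces with a Dominant Weight

Theorem 5.1 of [ABN+25] considers the uniform distribution on a graph with $\nu$ vertices, in which each positive vertex has at least $D$ positive neighbors. It states that memorizing the positive examples gives zero error, with probability at least $1-\delta$, from $O(\nu\log(\nu/\delta)/(D+1))$ examples. Without regularity, knowing that the target is a halfspace barely improves on this.

**Corollary 3.3.** *If $\tau=1$ and $n>2r+2$, then*
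$$\frac{2^n}{16\,n\binom nr}\le m^*(0)\le O\!\left(\frac{n^2\,2^n}{\binom nr}\right).$$

*Proof.* Apply Theorem 3.2 with $K=s=1$ and $b=N=n-1$. By (2), $e^{N\phi(1-2r/N)}\ge2^N/\big((N+1)\binom Nr\big)$, which gives the lower bound.

For the upper bound we use Katona's cyclic averaging [Kat72]. Let $w\cdot x>0$, and arrange the coordinates in a random cyclic order. Among the $n$ windows of $r$ consecutive coordinates, some window $R$ has
$$\sum_{i\in R}w_ix_i\le\frac rn\,w\cdot x<\frac12\,w\cdot x .$$
Flipping $R$ leaves $x$ positive. Each window is a uniform $r$-set, so $x$ has at least $\binom nr/n$ positive points at distance $r$. The quoted theorem now applies. ∎

## 4 Upper Bounds for Regular Halfspaces

Throughout this section, fix $\gamma\in(0,1]$ and $\delta\in(0,1/2)$, and set
$$\kappa=\gamma/100,\qquad B=16/\kappa,\qquad t_0=200\,\kappa^{-2}\ln n .$$
The letter $C$ denotes a large absolute constant, which we have not optimized. For $\Lambda\subseteq[n]$, the vector $v_\Lambda$ agrees with $v$ on $\Lambda$ and is zero elsewhere.

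### 4.1 An Entropy Norm

For $y\in[-1,1]^n$, let $\mu_y$ be the product distribution on $\mathcal X$ with mean $y$. Its relative entropy with respect to $\mu$ is $\Phi(y)=\sum_i\phi(y_i)$. For $t\ge1$, define
$$Y_t=\{y\in[-1,1]^n:\Phi(y)\le t\},\qquad \|a\|_{(t)}=\max_{y\in Y_t}a\cdot y .$$
The set $Y_t$ is convex and invariant under sign changes of coordinates. So $\|\cdot\|_{(t)}$ is a norm that depends only on the numbers $|a_i|$ and is nondecreasing in each. Informally, it is the largest value of $a\cdot x$ that one expects to see in $e^t$ examples.

**Lemma 4.1.** *Let $t\ge1$, $\rho\in(0,1]$ and $a\in\mathbb R^n$.*

(a) $\|a\|_2\le\|a\|_{(t)}$.

(b) *If $n\phi(\rho)\le t$, then* $\|a\|_1\le\|a\|_{(t)}/\rho$.

(c) $\mu\{x:a\cdot x>\|a\|_{(t)}/\rho\}\le e^{-t/\rho^2}$.

*Proof.* See Appendix A.1. ∎

**Lemma 4.2.** *Let $a\in\mathbb R^n$, let $y_i=\tanh a_i$, and suppose $\Phi(y)\le T$. Then*
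$$\mu_y\{x:|a\cdot(x-y)|>\kappa T\}\le2e^{-\kappa^2T/16}.$$
*Moreover, every $E\subseteq\mathcal X$ satisfies*
$$\mu(E)\ge e^{-(1+\kappa)T}\big(\mu_y(E)-2e^{-\kappa^2T/16}\big).$$

*Proof.* See Appendix A.2. ∎

### 4.2 Halfspaces That Rarely Disagree Have Close Weights

Flipping a coordinate of weight $\lambda$ changes $v\cdot x$ by $2\lambda$. The next lemma says that roughly $e^t$ examples determine the whole vector $v$, in the norm $\|\cdot\|_{(t)}$, to within one such step. The step may be that of a set of light coordinates, provided that together they can offset the heaviest one.

**Lemma 4.3 (Rigidity).** *Let $t_0\le t<(n-1)\ln2$. Let $v,w$ be tie-free vectors with*
$$\mu\{f_v\ne f_w\}\le e^{-(1+7\kappa)t}.$$
*Suppose that $\Lambda\subseteq[n]$ satisfies $\|v_\Lambda\|_{(t)}>B\|v\|_\infty$, and put $\lambda=\|v_\Lambda\|_\infty$. Then there is $c>0$ with*
$$\|cw-v\|_{(t)}\le\frac{2\lambda}{1-9\kappa}.$$

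*Proof.* Put $M=\|v\|_\infty$. We first treat *generic* pairs, meaning that all $v_i$ are nonzero and $v_iw_j\ne v_jw_i$ for all $i\ne j$. In that case, every nontrivial linear combination of $v$ and $w$ has at most one zero coordinate.

**Step 1: a tilt under which $f_v$ is balanced.** For $\omega\in[0,\pi]$, let $d(\omega)=v\cos\omega+w\sin\omega$. Apply $\tanh$ to vectors coordinatewise. As $\theta$ grows from $0$, the quantity $\Phi(\tanh(\theta d(\omega)))$ increases strictly from $0$ to a limit of at least $(n-1)\ln2$. It therefore equals $t$ at a unique $\theta(\omega)>0$, which depends continuously on $\omega$.

The product distribution with mean $\tanh(\theta(\omega)d(\omega))$ gives each point $x$ a mass proportional to $e^{\theta(\omega)d(\omega)\cdot x}$. Pairing $x$ with $-x$ shows that the set $\{f_v=1\}$ has mass above $1/2$ at $\omega=0$ and below $1/2$ at $\omega=\pi$. So its mass is exactly $1/2$ at some $\omega\in(0,\pi)$. We obtain vectors $a$ and $y$ with
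$$a=\alpha'w-\alpha v,\qquad \alpha'>0,\qquad y=\tanh a,\qquad \Phi(y)=t,\qquad \mu_y\{f_v=1\}=\tfrac12 .$$

Since $\Phi$ is convex and $\nabla\Phi(y)=a$, we have $a\cdot(y'-y)\le\Phi(y')-t$ for all $y'\in[-1,1]^n$. Taking first $y'\in Y_t$ and then $y'=0$ gives
$$A:=\|a\|_{(t)}=a\cdot y\ge t .$$

It suffices to prove that
$$(1-9\kappa)A\le2\alpha\lambda. \tag{3}$$
Indeed, (3) forces $\alpha>0$, and then $c=\alpha'/\alpha$ works. Suppose that (3) fails, and define
$$W=\{x:\ -2\lambda\le v\cdot x<0,\ \ a\cdot x\ge(1-9\kappa)A\}.$$
For $x\in W$ we have $\alpha'w\cdot x=a\cdot x+\alpha v\cdot x>0$, whatever the sign of $\alpha$. So $f_v$ and $f_w$ disagree on all of $W$. We will show that $\mu(W)$ is too large for this.

**Step 2: an edge across the boundary.** Draw $X,X'$ independently from $\mu_y$. For $0\le j\le n$, let $Z^j$ take its first $j$ coordinates from $X'$ and the rest from $X$. Each $Z^j$ has law $\mu_y$.

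Let $\mathcal E_1$ be the event that $f_v(X)\ne f_v(X')$ and that $a\cdot Z^j\ge(1-\kappa)A$ for every $j$. Since $t\ge t_0$, we have $e^{-\kappa^2t/16}\le n^{-12}$. Lemma 4.2 and the inequality $A\ge t$ give
$$\mathbb P[\mathcal E_1]\ge\tfrac12-2(n+1)n^{-12}\ge\tfrac14 .$$
On $\mathcal E_1$, two consecutive points of the sequence lie on opposite sides of the hyperplane. Name them $z^+$ and $z^-$, so that $v\cdot z^+>0>v\cdot z^-$. They differ in one coordinate, but its weight may exceed $\lambda$.

**Step 3: crossing in a light coordinate.** Choose $p\in Y_t$, nonnegative and supported on $\Lambda$, with $\sum_i|v_i|p_i=\|v_\Lambda\|_{(t)}$. Independently of $X$ and $X'$, form a set $R\subseteq\Lambda$ by including each $i$ independently with probability $\kappa p_i$.

The sum $G=\sum_{i\in R}|v_i|$ has mean at least $16M$ and variance at most $M\,\mathbb EG$. Chebyshev's inequality gives $\mathbb P[G<M]\le4M/\mathbb EG\le1/4$. Also, $\mathbb E\sum_{i\in R}|a_i|\le\kappa A$ by the definition of $A$. Using Markov's inequality, the event
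$$\mathcal E_2=\Big\{G\ge M\ \text{ and }\ \sum_{i\in R}|a_i|\le4\kappa A\Big\}$$
has probability at least $1/2$. It is independent of $\mathcal E_1$.

For $\zeta\in\{-1,1\}$ and $0\le l\le n$, define $Z^{j,\zeta,l}$ from $Z^j$ by setting coordinate $i$ to $\zeta\operatorname{sign}(v_i)$ for every $i\in R$ with $i\le l$. We claim that on $\mathcal E_1\cap\mathcal E_2$, one of these points lies in $W$.

Let $\overline z$ be obtained from $z^-$ by setting each coordinate $i\in R$ to $\operatorname{sign}(v_i)$. Let $\underline z$ be obtained from $z^+$ by setting each such coordinate to $-\operatorname{sign}(v_i)$. Outside $R$ these two points differ in at most one coordinate, so
$$v\cdot\overline z-v\cdot\underline z\ge2G-2M\ge0 .$$
Since $v$ is tie-free, either $v\cdot\overline z>0$ or $v\cdot\underline z<0$. Thus, for some $j$ and $\zeta$, the sign of $v\cdot Z^{j,\zeta,l}$ changes as $l$ increases.

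The step at which it changes flips a coordinate of $\Lambda$. The negative endpoint $x$ of this step therefore has $-2\lambda\le v\cdot x<0$. It also has
$$a\cdot x\ge a\cdot Z^j-2\sum_{i\in R}|a_i|\ge(1-9\kappa)A .$$
So $x\in W$, as claimed.

There are $2(n+1)^2$ triples $(j,\zeta,l)$, and $\mathbb P[\mathcal E_1\cap\mathcal E_2]\ge1/8$. Hence some fixed triple satisfies
$$\mathbb P[Z^{j,\zeta,l}\in W]\ge\frac1{16(n+1)^2}.\tag{4}$$

**Step 4: returning to the uniform distribution.** For this triple, $Z^{j,\zeta,l}$ has a product law $\mu_{y'}$. Each $y'_i$ is either $y_i$ or $(1-\kappa p_i)y_i\pm\kappa p_i$. Put $\bar y_i=|y_i|+p_i(1-|y_i|)\le1$. Then
$$|y_i'|\le(1-\kappa)|y_i|+\kappa\bar y_i<1 .$$
By (1),
$$\phi(\bar y_i)\le2\ln2\,(y_i^2+p_i^2)\le3\big(\phi(y_i)+\phi(p_i)\big).$$
Convexity now gives $\Phi(y')\le(1-\kappa)t+6\kappa t=(1+5\kappa)t$.

Apply Lemma 4.2 to $y'$ with $T=(1+5\kappa)t$. By (4),
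$$\mu(W)\ge e^{-(1+\kappa)(1+5\kappa)t}\left(\frac1{16(n+1)^2}-2n^{-12}\right)\ge n^{-9}e^{-(1+6.5\kappa)t}>e^{-(1+7\kappa)t}.$$
This contradicts the bound on $\mu\{f_v\ne f_w\}$, and so proves (3).

**Step 5: removing genericity.** Take generic pairs $(v^k,w^k)$ converging to $(v,w)$. Since $v$ and $w$ are tie-free, these pairs eventually define the same two Boolean functions. They also eventually satisfy the strict inequality assumed of $\Lambda$. The resulting scalars $c_k$ are bounded because $w\ne0$, and any limit point $c\ge0$ satisfies the claimed inequality. Finally, $c\ne0$ because $\|v\|_{(t)}>BM>2\lambda/(1-9\kappa)$. ∎

We next choose $\Lambda$ so that the same step size $2\lambda$ also measures what an agent gains from each flip.

**Lemma 4.4 (Gain from improvements).** *Let $t\ge1$. Let $v\ne0$ satisfy $\|v\|_2^2\ge2B^2rM^2$, where $M=\|v\|_\infty$. Order the coordinates so that $|v_1|\ge\dots\ge|v_n|$. Let $j$ be the largest index with $\|v_{\{j,\dots,n\}}\|_{(t)}>BM$, and put*
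$$\Lambda=\{j,\dots,n\},\qquad\lambda=|v_j|,\qquad\tilde v=v_{\{j+1,\dots,n\}} .$$
*Then $\|\tilde v\|_{(t)}\le BM$. Moreover, every $x$ with $\tilde v\cdot x\ge-rBM$ has a point $x'\in\Delta(x)$ with*
$$v\cdot x'\ge\min\{v\cdot x,0\}+2r\lambda .$$

*Proof.* The index $j$ exists because $\|v\|_{(t)}\ge\|v\|_2>BM$. The bound on $\tilde v$ follows from the maximality of $j$.

If at least $r$ indices $i\le j$ have $v_ix_i<0$, flip $r$ of them. This increases $v\cdot x$ by at least $2r\lambda$.

Otherwise, flip all such indices. Since $\|\tilde v\|_2\le BM$ by Lemma 4.1(a),
$$v\cdot x'=\sum_{i\le j}|v_i|+\tilde v\cdot x\ge\frac{\|v\|_2^2-\|\tilde v\|_2^2}{M}-rBM\ge(2B^2r-B^2-rB)M\ge2r\lambda .\qquad∎$$

### 4.3 Zero Error

For a labeled sample $S$, let $\mathrm{POS}(S)$ accept exactly the points that are positive under every function in $\mathcal H$ consistent with $S$. This classifier does not depend on $r$ or $\tau$.

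We use the following standard fact. The class $\mathcal H$ has at most $2^{n^2}$ members [Mur71]. Suppose that the sample has size
$$m\ge e^{(1+7\kappa)t}\big(n^2+\ln(1/\delta)\big).\tag{5}$$
By a union bound, with probability at least $1-\delta$, every consistent member of $\mathcal H$ disagrees with the target on measure at most $e^{-(1+7\kappa)t}$. We call such a sample *$t$-good*.

If $t\ge t_0$ and $t\ge(n-1)\ln2$, then $e^{-(1+7\kappa)t}<2^{-n}$. In that case a $t$-good sample determines the target exactly.

**Theorem 4.5 (Zero error).** *Suppose $\tau^{-2}\ge Cr/\gamma^2$. For every $f^*\in\mathcal H_\tau$, a uniform sample $S$ of size*
$$n^{C/\gamma^2}\,\exp\big((1+\gamma)\,n\,\phi(1/r)\big)\,\ln(1/\delta)$$
*satisfies $\mathrm{Loss}(\mathrm{POS}(S),f^*)=0$ with probability at least $1-\delta$.*

*Proof.* Put
$$\rho=\min\Big\{1,\frac1{(1-9\kappa)r}\Big\},\qquad t=\max\{t_0,\ n\phi(\rho)\}.$$
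For $r\ge2$ we have $\rho\le(1+10\kappa)/r$. Convexity and (1) then give
$$\phi(\rho)\le(1-10\kappa)\phi(1/r)+10\kappa\,\phi(2/r)\le(1+50\kappa)\phi(1/r).$$
For $r=1$ we have $\phi(\rho)=\phi(1/r)$. Since $(1+7\kappa)(1+50\kappa)\le1+\gamma$, the stated sample size satisfies (5).

Assume that $S$ is $t$-good. If $t\ge(n-1)\ln2$, then $\mathrm{POS}(S)=f^*$ and we are done. This covers $r=1$. So assume $t<(n-1)\ln2$ and $r\ge2$, in which case $\rho=1/((1-9\kappa)r)$.

Write $f^*=f_v$ with $v$ tie-free and $\tau$-regular, and take $M,\Lambda,\lambda,\tilde v$ from Lemma 4.4. By Lemma 4.1(b), $\|\tilde v\|_1\le BM/\rho\le rBM$. Thus every positive $x$ has a point $x'\in\Delta(x)$ with $v\cdot x'\ge2r\lambda$.

Let $f_w\in\mathcal H$ be consistent with $S$. Lemmas 4.3 and 4.1(b) give $c>0$ with
$$\|cw-v\|_1\le\frac{2\lambda}{(1-9\kappa)\rho}=2r\lambda .$$
Hence $cw\cdot x'\ge0$, and $f_w(x')=1$ because $w$ is tie-free.

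The point $x'$ does not depend on $w$, so $\mathrm{POS}(S)$ accepts it. Every positive agent can therefore reach acceptance. Since $\mathrm{POS}(S)$ has no false positives, its loss is zero. ∎

### 4.4 Small Error

**Theorem 4.6 (Error $\epsilon$).** *Suppose $r\ge3$, $\tau^{-2}\ge Cr/\gamma^2$ and $\epsilon\in(0,1)$. There is a learner that, for every $f^*\in\mathcal H_\tau$, achieves loss at most $\epsilon$ with probability at least $1-\delta$ from*
$$n^{C/\gamma^2}\,\epsilon^{-4(1+\gamma)/r^2}\,\ln(1/\delta)$$
*uniform examples. It takes an arbitrary consistent halfspace in $\mathcal H$ and shifts its threshold.*

*Proof.* Let $V=(n+1)^r$, which is an upper bound on $|\Delta(x)|$. Put
$$\rho=\frac2{(1-9\kappa)r}\le1,\qquad t=\max\{t_0,\ \rho^2\ln(3V/\epsilon)\}.$$
We have $(1+7\kappa)\rho^2\le4(1+\gamma)/r^2$ and $(3V)^{8/r^2}=n^{O(1)}$, so the sample size satisfies (5). Assume that the sample is $t$-good.

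The learner picks any consistent tie-free $v$. If $t\ge(n-1)\ln2$, it outputs $f_v$, which equals $f^*$. Assume from now on that $t<(n-1)\ln2$, and write $f^*=f_w$ with $w$ tie-free and $\tau$-regular.

We first show that $v$ is also regular. Since $\|w\|_{(t)}\ge\|w\|_2>B\|w\|_\infty$, Lemma 4.3 applies with the two vectors exchanged and $\Lambda=[n]$. Together with Lemma 4.1(a), it gives $c'>0$ with $\|c'v-w\|_2\le3\|w\|_\infty$. Therefore
$$\|c'v\|_\infty\le4\|w\|_\infty,\qquad\|c'v\|_2\ge(1/\tau-3)\|w\|_\infty .$$
So $v$ is $5\tau$-regular. For $C$ large enough, it satisfies the hypothesis of Lemma 4.4.

Take $M,\Lambda,\lambda,\tilde v$ from that lemma. The learner can compute these from $v$, and it outputs
$$h(x)=\mathbb I[v\cdot x\ge r\lambda].$$

By Lemma 4.3, there is $c>0$ such that $\xi=cw-v$ satisfies $\|\xi\|_{(t)}/\rho\le r\lambda$. Also $\|\tilde v\|_{(t)}/\rho\le rBM$. By Lemma 4.1(c), each of the sets
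$$F_1=\{\xi\cdot x<-r\lambda\},\qquad F_2=\{\xi\cdot x>r\lambda\},\qquad F_3=\{\tilde v\cdot x<-rBM\}$$
has measure at most $\epsilon/(3V)$.

Every false positive of $h$ lies in $F_1$. The agents within distance $r$ of a false positive therefore have measure at most $\epsilon/3$.

Now let $x\notin F_2\cup F_3$ be a positive agent. Then $v\cdot x=cw\cdot x-\xi\cdot x>-r\lambda$. By Lemma 4.4, it can reach a point $x'$ with $v\cdot x'\ge r\lambda$, which $h$ accepts. Hence the loss is at most $\epsilon/3+\mu(F_2)+\mu(F_3)\le\epsilon$. ∎

### 4.5 Comparing the Bounds

**Corollary 4.7.** *Let $n\to\infty$ with $r\tau^2\to0$, $n\tau^2\to\infty$ and $r^2\ln n=o(n)$.*

(a) *For zero error,*
$$(1-o(1))\,n\,\phi(1/\bar r)\ \le\ \ln m^*(0)\ \le\ (1+o(1))\,n\,\phi(1/r).$$
*The two sides match when $r$ is odd. When $r\to\infty$, both equal $(1+o(1))\,n/(2r^2)$.*

(b) *Suppose also that $r\ge3$ and $r^2\ln n=o(L)$, where $L=\ln(1/\epsilon)$. Then $\ln m^*(\epsilon)=\Theta(\min\{L,n\}/r^2)$. If $L=o(n)$, then*
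$$\epsilon^{-(1-o(1))/\bar r^2}\le m^*(\epsilon)\le\epsilon^{-(4+o(1))/r^2}.$$

*Proof.* The upper bounds follow from Theorems 4.5 and 4.6, because $\gamma$ can be fixed arbitrarily small. For the lower bounds we apply Theorem 3.2, noting that $N=(1-o(1))n$ and $s\le\bar r$.

For (a), take $b=N$. For $y,\eta\in[0,1]$, the series for $\phi$ gives
$$\phi(y)-\phi((1-\eta)y)\le y^2\big(\phi(1)-\phi(1-\eta)\big).$$
With $y=1/\bar r$ and $\eta=2r/N\to0$, this and (1) show that $\phi\big(\frac{N-2r}{\bar rN}\big)=(1-o(1))\phi(1/\bar r)$.

For (b), take the largest $b\le\sqrt{N\min\{L,N\}}$ with the parity of $N$. Then $N\phi(b/N)\le L\ln2$ and $r=o(b)$, so Theorem 3.2 applies for large $n$. By (1), it gives $\ln m^*(\epsilon)\ge(\frac12-o(1))\min\{L,n\}/\bar r^2$.

If $L=o(n)$, fix $\eta\in(0,1)$ and instead take the largest $b\le\sqrt{2(1-\eta)NL}$ with the parity of $N$. Then $b/N\to0$, so $N\phi(b/N)=(1-\eta+o(1))L$. Theorem 3.2 again applies and gives $\ln m^*(\epsilon)\ge(1-\eta-o(1))L/\bar r^2$. Since $\eta$ was arbitrary, the claim follows. ∎

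For $r=1,3,5$, part (a) gives $m^*(0)=2^{(c_r+o(1))n}$ with $c_1=1$, $c_3\approx0.0817$ and $c_5\approx0.0290$.

**Remark 4.8.** Suppose $Cr\le\tau^{-2}\le n/2$. Theorem 3.2 with $b=N$ and Theorem 4.5 with $\gamma=1$ give
$$\tfrac18e^{\Omega(n/r^2)}\le m^*(0)\le n^{O(1)}e^{O(n/r^2)}.$$
So polynomially many examples suffice for zero error if and only if $r=\Omega(\sqrt{n/\log n})$.

## 5 Conservative Learners and Risk-Averse Students

We return to the notation $K,N,g_0,g_\sigma$ of Section 3.1.

### 5.1 Learning without False Positives

Most of the algorithms in [ABN+25] never accept a negative point. Theorem 4.5 shows that such an algorithm attains the optimal zero-error exponent for odd $r$. For larger errors, the restriction is very costly.

**Theorem 5.1.** *Assume $N>4r+2\sqrt K$. Suppose that, for every target in $\mathcal H_\tau$, a learner with $m$ labels outputs with probability at least $3/4$ a hypothesis that has no false positives and has loss at most $1/10$. Then*
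$$m\ge\frac18\exp\left(\frac{(N-2r)^2}{8N(r+\sqrt K)^2}\right).$$

*Proof.* Take an irrational $\beta$ with $(2\sqrt K+2r)/(N-2r)<\beta<1$. Let $h_0$ be the learner's output on $g_0$. Call $\sigma$ *safe* if $h_0$ has no false positives with respect to $g_\sigma$, and let $\pi_0$ be the fraction of safe $\sigma$. By Lemma 3.1 and the guarantee for the targets $g_\sigma$, we have $\mathbb E\pi_0\ge3/4-q$.

Consider an agent $x=(u,-\sigma)$, where $\sigma$ is safe and $0<\Sigma(u)\le2\sqrt K$. It is positive under $g_0$. Every $(u',z')\in\Delta(x)$ satisfies
$$\Sigma(u')+\beta\,\sigma\cdot z'\le2\sqrt K+2r-\beta(N-2r)<0 .$$
Since $\sigma$ is safe, $h_0$ rejects all of $\Delta(x)$. So $x$ is misclassified under $g_0$.

By symmetry and Chebyshev's inequality, $\mathbb P[0<\Sigma(u)\le2\sqrt K]\ge3/8$. Hence $\mathrm{Loss}(h_0,g_0)\ge3\pi_0/8$. The guarantee for the target $g_0$ then gives $\pi_0\le4/15$ with probability at least $3/4$. Consequently
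$$\mathbb E\pi_0\le\frac14+\frac34\cdot\frac4{15}<\frac12 .$$

It follows that $q\ge1/4$. By (1), $m\ge\frac18e^{1/(2\beta^2N)}$. Let $\beta$ decrease to its lower limit. ∎

For example, fix $r\ge3$ and take $\tau^{-2}=Cr$. A learner with no false positives needs $2^{\Omega(n/r^2)}$ labels for error $1/10$. Up to the constant in the exponent, this is the cost of zero error. The shifted halfspace of Theorem 4.6 reaches error $1/10$ with $n^{O(1)}$ examples.

### 5.2 Teaching

Following the teaching model of Goldman and Kearns [GK95], Section 5.3 of [ABN+25] lets a teacher who knows the target choose the examples. Their student accepts only the positive points it is shown. We allow any *risk-averse* student, meaning one that accepts only points that are positive under every consistent member of $\mathcal H_\tau$.

When $\tau^{-2}\ge Cr$, Theorem 4.5 provides teaching sets of size $n^{O(1)}2^{O(n/r^2)}$ for the risk-averse student $\mathrm{POS}$. For $\tau^{-2}\le n/2$, the next result shows that the order of this exponent cannot be improved.

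**Theorem 5.2.** *Assume $N>4r+1$. If a set $S$ of examples labeled by $g_0$ leads a risk-averse student to zero error, then*
$$|S|\ge\frac12\exp\left(\frac{(N-2r)^2}{2N(2r+1)^2}\right).$$

*Proof.* Suppose that $S$ is smaller. Then some irrational $\beta<1$, slightly above $(2r+1)/(N-2r)$, satisfies $2|S|e^{-1/(2\beta^2N)}<1$. By (1) and the union bound in the proof of Lemma 3.1, some $g_\sigma$ is consistent with $S$.

Take $x=(u,-\sigma)$ with $\Sigma(u)=1$. This agent is positive under $g_0$. However, $g_\sigma$ is zero on $\Delta(x)$, because $2r+1-\beta(N-2r)<0$. The student therefore rejects all of $\Delta(x)$ and misclassifies $x$. ∎

## 6 Discussion

For regular halfspaces over binary features, the ability to change $r$ features divides the exponent of the sample complexity by about $r^2$. This holds both for small error and for zero error, and neither queries nor favorable tie-breaking can improve it. The gain disappears for zero error if one weight may dominate. It does not yield small error from few examples if false positives are forbidden.

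Two constants remain undetermined. For fixed even $r$, our zero-error exponents $\phi(1/(r+1))$ and $\phi(1/r)$ do not meet. For error $\epsilon$, the exponent of $1/\epsilon$ lies between $1/\bar r^2$ and $4/r^2$. We conjecture that the lower bound is correct in both cases.

## A Missing Proofs from Section 4

### A.1 Proof of Lemma 4.1

We may assume $a\ne0$. For (a), the vector $a/\|a\|_2$ lies in $Y_t$, since (1) gives $\Phi(a/\|a\|_2)\le\ln2$. For (b), the vector $\rho\operatorname{sign}(a)$ lies in $Y_t$.

For (c), let $E$ be the set in question and suppose that $\mu(E)>e^{-t/\rho^2}$. Let $y$ be the mean of a uniform point of $E$. Coordinate $i$ of that point has entropy $\ln2-\phi(y_i)$, in natural units. Subadditivity of entropy gives $\ln|E|\le n\ln2-\Phi(y)$, and so
$$\Phi(y)\le\ln(1/\mu(E))<t/\rho^2 .$$
By (1), $\rho y\in Y_t$. But averaging the defining inequality of $E$ gives $a\cdot\rho y>\|a\|_{(t)}$, a contradiction. ∎

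### A.2 Proof of Lemma 4.2

Let $\psi(\theta)=\sum_i\ln\cosh(\theta a_i)$. Then $\mu_y(x)/\mu(x)=e^{a\cdot x-\psi(1)}$. The logarithm of this ratio has mean $\Phi(y)$ under $\mu_y$, so
$$\ln\frac{\mu_y(x)}{\mu(x)}=\Phi(y)+a\cdot(x-y).\tag{6}$$

Since $\phi'=\operatorname{artanh}$, we have $\phi(y_i)=\int_0^{|a_i|}z\operatorname{sech}^2z\,dz$. The function $\operatorname{sech}^2$ decreases on $[0,\infty)$. For $\theta\ge1/2$, it follows that
$$a_i^2\operatorname{sech}^2(\theta a_i)\le a_i^2\operatorname{sech}^2(a_i/2)\le8\int_0^{|a_i|/2}z\operatorname{sech}^2z\,dz\le8\phi(y_i).$$
Summing over $i$ gives $\psi''(\theta)\le8T$ for $\theta\ge1/2$. By Taylor's theorem, for $|\eta|\le1/2$,
$$\mathbb E_{x\sim\mu_y}\,e^{\eta\,a\cdot(x-y)}=e^{\psi(1+\eta)-\psi(1)-\eta\psi'(1)}\le e^{4T\eta^2}.$$
Markov's inequality with $\eta=\pm\kappa/8$ proves the first claim.

By (6), every $x$ with $|a\cdot(x-y)|\le\kappa T$ satisfies $\mu(x)\ge e^{-(1+\kappa)T}\mu_y(x)$. Summing over such $x$ in $E$ proves the second claim. ∎
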